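# A short convergence proof for a non-monotone self-adaptive trust region method

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of global convergence for the non-monotone self-adaptive trust region method of [1]. The assumptions are those used there: a twice continuously differentiable objective, a bounded level set and uniformly bounded model matrices, which may be indefinite. One induction shows that a gradient step with a fixed step-size never leaves the trust region. It follows that the inner cycle is finite and that the squared gradient norms are summable, which strengthens the original conclusion $\liminf\|g_k\|=0$.

## 1. INTRODUCTION

This note concerns the problem

$$\min_{x\in\mathbb R^n} f(x),\tag{1.1}$$

with $f$ twice continuously differentiable. Write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$. A trust region method takes its trial step $d_k$ to be a solution of

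$$\min\ q_k(d)=f_k+g_k^Td+\tfrac12d^TB_kd\qquad\text{s.t.}\quad\|d\|\le\Delta_k,\tag{1.2}$$

where $B_k$ is symmetric and the norm is Euclidean. Such a method needs a rule for the radius $\Delta_k$ and a test for accepting $d_k$.

Sartenaer [2] chose the initial radius automatically. Fan and Yuan [3] and Zhang, Zhang and Liao [4] tied the radius to the gradient norm, and Cui and Wu [5] also used the preceding step.

Non-monotone tests go back to Grippo, Lampariello and Lucidi [6], and were brought to trust region methods by Deng, Xiao and Zhou [7]. Zhang and Hager [8] compared the trial value with an average of earlier values. Gu and Mo [9] used the average

$$D_0=f_0,\qquad D_{k+1}=\eta_{k+1}D_k+(1-\eta_{k+1})f_{k+1},\qquad 0\le\eta_{k+1}\le\eta_{\max}<1.\tag{1.3}$$

The method of [1] combines the ideas of [5] and [9]. Its main result, Theorem 3.7 there, is that $\liminf\|g_k\|=0$. The proof is by contradiction and rests on six lemmas, three of them quoted from other works.

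The simplest related analysis we know is that of Curtis, Lubberts and Robinson [10]. They treat a monotone method whose radius is reset, after each success, to lie between two fixed multiples of the gradient norm. Their proof passes through two standard results:

- Powell's Cauchy decrease bound $q_k(0)-q_k(d_k)\ge\frac12\|g_k\|\min\{\Delta_k,\|g_k\|/\|B_k\|\}$ (see [11, Theorem 6.3.1]);
- an estimate of the reduction ratio, showing that every sufficiently small radius gives an accepted step.

The same two results underlie [1], the non-monotone analysis of Kamandi and Amini [12], and the recent framework of Rieussec and Bastin [13].

Our proof needs neither, because small radii never have to be examined. We compare $d_k$ with the single vector $-\alpha g_k$, where $\alpha$ is a constant. While this vector is feasible, the predicted reduction is at least $\frac\alpha2\|g_k\|^2$. The model error is $O(\Delta_k^2)$, so a rejection requires a radius at least of order $\sqrt\alpha\,\|g_k\|$. For small $\alpha$ this is much larger than $\alpha\|g_k\|$, and $-\alpha g_k$ is still feasible after the radius is reduced. The same bound on the predicted reduction gives the decrease at accepted steps.

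Several ingredients are not new. The plan of bounding $\Delta_k/\|g_k\|$ below and then summing is that of [10]. Comparison with a gradient step is the idea behind Powell's bound. The descent of the averaged value comes from [8, 9]; see also [14]. The lower bound on $\|d_k\|$ used below is standard and appears in [12]. Our contribution is the induction just described, which reduces the analysis to one lemma.

Section 2 states the algorithm, Section 3 proves convergence, and Section 4 concludes.

## 2. Algorithm

For a solution $d_k$ of (1.2), put

$$\mathrm{Pred}_k=f_k-q_k(d_k),\qquad r_k=\frac{D_k-f(x_k+d_k)}{\mathrm{Pred}_k}.\tag{2.1}$$

**Algorithm 2.1** (from [1])

**Step 1.** Choose $x_0$, a symmetric $B_0$, $\Delta_0\ge\|g_0\|$, $0<c_0<c_1<1$, $0<c_2<1$ and $\varepsilon\ge0$. Put $k=0$.

**Step 2.** Stop if $\|g_k\|\le\varepsilon$.

**Step 3.** Find a solution $d_k$ of (1.2) and evaluate $r_k$.

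**Step 4.** If $r_k<c_0$, reject $d_k$, replace $\Delta_k$ by $c_2\Delta_k$ and return to Step 3.

**Step 5.** Accept $x_{k+1}=x_k+d_k$ and choose a symmetric $B_{k+1}$. If $d_k^TB_{k+1}d_k>0$, put

$$c_3=\frac{\|d_k\|^2}{d_k^TB_{k+1}d_k}.\tag{2.2}$$

**Step 6.** If $d_k^TB_{k+1}d_k\le0$, put $\Delta_{k+1}=4\|d_k\|$. Otherwise put

$$\Delta_{k+1}=\begin{cases}\max\{c_3\|g_{k+1}\|,\ 4\|d_k\|\},& r_k\ge c_1,\\ c_3\|g_{k+1}\|,& r_k<c_1.\end{cases}\tag{2.3}$$

Increase $k$ by one and return to Step 2.

**Remark.** Steps 3 and 4 form the inner cycle. In [1], (2.2) and (2.3) are written with no condition on the sign of $d_k^TB_{k+1}d_k$. When this number is not positive, they give either $4\|d_k\|$ or no positive radius at all. Step 6 only supplies the missing values, so every well-defined run of the method in [1] is a run of Algorithm 2.1.

## 3. Global convergence

We work under the two standing assumptions of [1].

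**(H1)** The set $L(x_0)=\{x: f(x)\le f_0\}$ is bounded.

**(H2)** There is a constant $M$ with $\|B_k\|\le M$ for all $k$.

By (H1) and continuity, $L(x_0)$ is compact. Hence $f$ has a minimum value $f_*$, and some closed ball $\Omega$ contains all points $x+d$ with $x\in L(x_0)$ and $\|d\|\le\|\nabla f(x)\|$. Fix $K\ge\max\{1,M\}$ such that $\|\nabla^2f\|\le K$ on $\Omega$, and put

$$\alpha=\frac{(1-c_0)c_2^2}{2K},\qquad \sigma=\tfrac12(1-\eta_{\max})c_0\alpha .$$

Note that $\alpha<c_2<1$ and $\alpha K<1$.

**Lemma 3.1.** *Under (H1) and (H2), the inequalities*

$$f_k\le D_k\le f_0,\qquad \Delta_k\ge\alpha\|g_k\|\tag{3.1}$$

*hold initially and after every update of the radius. Every trial step has $\mathrm{Pred}_k>0$, and every accepted step satisfies*

$$D_k-D_{k+1}\ge\sigma\|g_k\|^2.\tag{3.2}$$

**Proof.** Initially $D_0=f_0$ and $\Delta_0\ge\|g_0\|$, so (3.1) holds. Suppose that it holds on entering Step 3, where $g_k\ne0$. Then $x_k\in L(x_0)$, and $-\alpha g_k$ is feasible for (1.2). Therefore

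$$\mathrm{Pred}_k\ge f_k-q_k(-\alpha g_k)\ge\left(\alpha-\tfrac12K\alpha^2\right)\|g_k\|^2\ge\tfrac\alpha2\|g_k\|^2>0.\tag{3.3}$$

*Rejected step.* We must show that $c_2\Delta_k\ge\alpha\|g_k\|$. Since $\alpha<c_2$, we may assume $\Delta_k\le\|g_k\|$, so the segment from $x_k$ to $x_k+d_k$ lies in $\Omega$. Rejection and $D_k\ge f_k$ give $f(x_k+d_k)>f_k-c_0\mathrm{Pred}_k$. Using in turn Taylor's theorem, this inequality, (3.3) and the definition of $\alpha$, we get

$$K\Delta_k^2\ \ge\ f(x_k+d_k)-q_k(d_k)\ >\ (1-c_0)\mathrm{Pred}_k\ \ge\ \frac{(1-c_0)\alpha}{2}\|g_k\|^2\ =\ K\left(\frac{\alpha\|g_k\|}{c_2}\right)^2,$$

as required.

*Accepted step.* Now $D_k-f_{k+1}\ge c_0\mathrm{Pred}_k>0$. By (1.3), $f_{k+1}\le D_{k+1}\le D_k\le f_0$, and by (3.3),

$$D_k-D_{k+1}=(1-\eta_{k+1})(D_k-f_{k+1})\ge\sigma\|g_k\|^2.$$

The new radius is either $c_3\|g_{k+1}\|$, where $c_3\ge1/K>\alpha$, or $4\|d_k\|$. It remains to check the second value. The minimizer $d_k$ either has norm $\Delta_k$, or is interior and satisfies $g_k=-B_kd_k$. In both cases $\alpha\|g_k\|\le\|d_k\|$. Since $x_k,x_{k+1}\in L(x_0)\subset\Omega$, the mean value inequality gives

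$$\alpha\|g_{k+1}\|\le\alpha\|g_k\|+\alpha K\|d_k\|\le2\|d_k\|\le4\|d_k\|.$$

Thus (3.1) holds for $k+1$. ∎

**Theorem 3.2.** *Under (H1) and (H2), every inner cycle of Algorithm 2.1 is finite. Either the algorithm stops with $\|g_k\|\le\varepsilon$, or it generates an infinite sequence with*

$$\sum_{k=0}^\infty\|g_k\|^2\le\frac{f_0-f_*}{\sigma},\qquad\text{and hence}\qquad\lim_{k\to\infty}\|g_k\|=0.$$

**Proof.** Each rejection multiplies the radius by $c_2<1$, while (3.1) keeps it at least $\alpha\|g_k\|>0$. So each inner cycle ends. After $N$ accepted steps, (3.2) and $D_N\ge f_N\ge f_*$ give

$$\sigma\sum_{k=0}^{N-1}\|g_k\|^2\le D_0-D_N\le f_0-f_*.\tag{3.4}$$

If the algorithm does not stop, let $N\to\infty$. ∎

The following remarks concern the statement and are not part of the proof.

**Remark 3.3.** Theorem 3.7 of [1] names only (H1), but its proof also invokes the standing assumption (H2). That assumption cannot simply be dropped. Take $n=1$, $f(x)=x^2/2$, $x_0=\Delta_0=1$, $\varepsilon=0$ and $B_k=(k+2)^2$. Inductively, $D_k\ge f_k$ and $\Delta_k\ge|x_k|/B_k$, so $d_k=-x_k/B_k$ and $r_k\ge2-1/B_k>1$. Every step is accepted, and

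$$g_k=x_k=\prod_{j=2}^{k+1}\left(1-\frac1{j^2}\right)=\frac{k+2}{2k+2}\longrightarrow\frac12 .$$

**Remark 3.4.** Formula (2.2) is our reading of a display that is only partly legible in our copy of [1]. The proof of Lemma 3.1 uses it only through $c_3\ge1/K$. After enlarging $K$, it therefore covers any rule that keeps $c_3$ above a positive constant, including any fixed positive multiple of (2.2).

## 4. CONCLUSIONS

For a twice continuously differentiable objective satisfying (H1) and (H2), the convergence theorem of [1] follows from the fact that $-\alpha g_k$ always lies in the trust region. The proof uses only elementary calculus, and it replaces the lower limit in that theorem by a full limit. By (3.4), it also shows that for $\varepsilon>0$ the method stops after at most $(f_0-f_*)/(\sigma\varepsilon^2)$ accepted steps.
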